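# ITERATED LOWER LIMITS OF VARIABLE ORDERING STRUCTURES WITH A COMMON CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K:X\rightrightarrows Y$ act between nonzero normed spaces, with values that are closed convex pointed cones containing a fixed closed convex cone $P$. The lower limit of $K$ is known to be lower semicontinuous when $P$ has nonempty interior. We ask how many times the lower limit must be taken for other cones $P$. If $P$ lies in a closed subspace of finite codimension $k$ and has nonempty interior in it, the largest number of steps needed is exactly $k+1$, or $k$ when $P$ is $\{0\}$ or a ray. For every other $P$, each countable ordinal occurs, provided that $Y$ is reflexive or its density character does not exceed that of $X$. If both spaces are separable, no other ordinal occurs. For a Banach space $Y$, $\omega_1$ steps suffice for all $X$ and $K$ if and only if $Y$ has Corson's property (C) for chains of length $\omega_1$.

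**Keywords.** Compactly epi-Lipschitzian cone; Derived mapping; Lower semicontinuity; Painlevé-Kuratowski lower limit; Variable order.

## 1. Introduction and Preliminaries

In this paper, we study how far the lower limit of a variable ordering structure can be from lower semicontinuity. Such a structure is given, as in [1], by a cone-valued map $K$. Durea, Florea, Maxim and Strugariu [2] prove the stability of nondominated points when $K$ is lower semicontinuous, and they recover a fixed order by means of the lower limit of $K$. The two notions meet in [2, Proposition 4.4]: if the convex cones $K(x)$ contain a common cone $P$ with nonempty interior, then $x\mapsto\operatorname{Liminf}_{u\to x}K(u)$ is lower semicontinuous. Many natural ordering cones have empty interior, and for them this conclusion can fail. One may then repeat the operation, transfinitely if necessary, until the largest lower semicontinuous submap of $K$ is reached. *How many steps can be needed, in terms of the common cone $P$?*

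For closed convex pointed cones, the answer is a dichotomy (Theorem 5.1). Suppose that $P$ has nonempty interior in its closed span, and that this span has finite codimension $k$. Then the possible numbers of steps are exactly $0,1,\dots,k+1$, except that $k+1$ is omitted when $P$ is $\{0\}$ or a ray. For all other cones, every countable ordinal is possible, as long as the image space is reflexive or has density character at most that of the domain. Some restriction of this kind is necessary. In particular, for separable spaces with image space of dimension at least three, the interiority assumption in [2, Proposition 4.4] is also necessary for its conclusion. The extremal maps can be taken upper semicontinuous and with closed graph.

The closest earlier work is due to Brown, who calls the lower limit the derived mapping. He proved in [3] that, for convex-valued maps into $\mathbb R^n$, the $n$-th derived mapping is lower semicontinuous on the interior of its domain, and he gave examples in which that many steps are needed. In [4], he showed that arbitrarily large ordinals occur for maps between suitable topological spaces. Our upper bound contains both Brown's bound and the convex case of [2, Proposition 4.4], with the codimension of $P$ in place of the dimension of the space. The main new point is the matching lower bound for each individual cone, which we have not found in the literature.

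Section 2 introduces the rank of a map and the index of a cone. Section 3 gives upper bounds for the rank, and Section 4 constructs maps of prescribed rank. The last section contains the classification, its consequences, and a characterization of the Banach spaces in which the iteration always stops by the first uncountable ordinal $\omega_1$.

Throughout, $X$ and $Y$ are nonzero real normed spaces. Open and closed balls are written $B(x,r)$ and $D(x,r)$, and $D_Y$, $S_Y$ are the closed unit ball and the unit sphere. The density character of $X$ is $\operatorname{dens}X$, and $d(y,\emptyset)=\infty$. The positive dual of a cone $P$ is $P^+$, and the annihilator of a subspace $L$ is $L^\perp$. For $F:X\rightrightarrows Y$ and $A\subset Y$, we write $F\cap A$ for the map $x\mapsto F(x)\cap A$. We abbreviate "lower semicontinuous" to lsc, and we count $0$ among the nonlimit ordinals.

## 2. Iterated Lower Limits and the Index of a Cone

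For a map $F:X\rightrightarrows Y$ with closed, possibly empty, values, put
$$F'(x):=\operatorname*{Liminf}_{u\to x}F(u)=\Big\{y\in Y\mid \lim_{u\to x}d(y,F(u))=0\Big\},$$
where $u=x$ is allowed. Then $F'(x)$ is a closed subset of $F(x)$, and $F$ is lsc at $x$ exactly when $F'(x)=F(x)$.

**Definition 2.1.** Set $F^{[0]}:=F$, $F^{[\alpha+1]}:=(F^{[\alpha]})'$, and $F^{[\lambda]}(x):=\bigcap_{\alpha<\lambda}F^{[\alpha]}(x)$ for limit ordinals $\lambda$. This decreasing family is eventually constant, and its final term is denoted by $F^{[\infty]}$. The *rank* $\operatorname{rk}F$ is the least $\alpha$ such that $F^{[\alpha]}$ is lsc.

The rank is called the order of $F$ in [4]. We use the next elementary facts without further mention.

**Lemma 2.1.** *Let $F,G:X\rightrightarrows Y$ have closed values, and let $U\subset X$ be open.*

(i) *If $G\subset F$ on $U$, then $G^{[\alpha]}\subset F^{[\alpha]}$ on $U$ for all $\alpha$. In particular, $F^{[\alpha]}|_U$ depends only on $F|_U$.*

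(ii) *If $G\subset F$ on $U$ and $G$ is lsc on $U$, then $G\subset F^{[\infty]}$ on $U$.*

(iii) *If the values of $F$ are convex, or are cones, the same holds for every $F^{[\alpha]}$.*

(iv) *If $F^{[\alpha]}$ is lsc on $X\setminus\{x_0\}$, then $\operatorname{rk}F\le\alpha+1$.*

*Proof.* Items (i) and (iii) follow by transfinite induction. Item (ii) follows from (i), since $G^{[\alpha]}=G$ on $U$. In (iv), the maps $F^{[\alpha+1]}$ and $F^{[\alpha]}$ agree outside $x_0$. Hence $F^{[\alpha+1]}$ is lsc there, and $d(y,F^{[\alpha+1]}(u))\to0$ as $u\to x_0$ for every $y\in F^{[\alpha+1]}(x_0)$. $\square$

From now on, $P\subset Y$ is a closed convex pointed cone and $L:=\operatorname{cl}(P-P)$. An *ordering map* is a map whose values are closed convex pointed cones. We denote by $\mathcal K(X,P)$ the class of ordering maps $K:X\rightrightarrows Y$ with $P\subset K(x)$ for all $x$.

**Example 2.1.** Let $X=\mathbb R$, $Y=\mathbb R^3$ and $P=\mathbb R^2_+\times\{0\}$. Let $t(x)=1/q$ if $x$ is rational with least positive denominator $q$, and $t(x)=0$ otherwise. Put $K(x)=P+\mathbb R_+(1,-1,t(x))$. At an irrational $x$, the function $t$ is continuous and $K'(x)=K(x)\neq P$. At a rational $x$, we have $K'(x)=K(x)\cap(\mathbb R^2\times\{0\})=P$. Thus $K^{[2]}\equiv P$ and $\operatorname{rk}K=2$.

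**Definition 2.2.** If $L$ has finite codimension and $P$ has nonempty interior relative to $L$, the *index* of $P$ is $\kappa(P):=\operatorname{codim}L$, and we put
$$\nu(P):=\begin{cases}\kappa(P)+1,&\text{if }\dim L\ge2,\\ \kappa(P),&\text{if }\dim L\le1.\end{cases}$$
In all other cases, $\kappa(P):=\infty$.

**Remark 2.1.** One has $\kappa(P)=0$ exactly when $\operatorname{int}P\ne\emptyset$. In a Banach space, $\kappa(P)<\infty$ means that $P$ is compactly epi-Lipschitzian [5]. The positive cones of $c_0$, $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, have infinite index.

Cones of infinite index will enter through the following condition:

(N) *there is a set $\Phi_0\subset P^+\cap S_{Y^*}$, of cardinality at most $\operatorname{dens}X$, whose weak-star closure contains $0$.*

Apart from the cardinality count, the next lemma belongs to the known dual theory of compactly epi-Lipschitzian sets (see [5]). We include a proof that does not use completeness.

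**Lemma 2.2.** *If $\kappa(P)=\infty$, and either $Y$ is reflexive or $\operatorname{dens}Y\le\operatorname{dens}X$, then* (N) *holds.*

*Proof.* Suppose that $0$ is not in the weak-star closure of $P^+\cap S_{Y^*}$. Then there are $y_1,\dots,y_m\in Y$ such that
$$\|f\|\le q(f):=\max_i|f(y_i)|,\quad\forall f\in P^+.$$
Since $L^\perp\subset P^+$, the space $L^\perp$ is finite dimensional. So $Y=L\oplus E$ with $\dim E<\infty$, and the projection $\pi$ onto $L$ is continuous.

The set $\Sigma:=\{f\in P^+\cap E^\perp\mid q(f)=1\}$ is weak-star compact, and each of its elements is positive at some point of $P$. Adding finitely many such points, we obtain $p\in P$ and $c>0$ with $f(p)\ge c$ on $\Sigma$. Hence $f(p)\ge c\|f\|$ on $P^+\cap E^\perp$. If $g\in P^+$, $l\in L$ and $\|l\|\le c$, then $g\circ\pi\in P^+\cap E^\perp$, so $g(p+l)=(g\circ\pi)(p+l)\ge0$. By the bipolar theorem, $p+l\in P$. This contradicts $\kappa(P)=\infty$.

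Thus $0$ belongs to that closure. If $Y$ is reflexive, a countable $\Phi_0$ exists by Kaplansky's theorem that the weak topology of a Banach space is countably tight (see [6]). In the other case, take a dense subset of $Y$ of cardinality $\operatorname{dens}Y$. For each of its finite subsets $Z$ and each $n\geq 1$, choose $f\in P^+\cap S_{Y^*}$ with $|f|<1/n$ on $Z$. These functionals form the required set. $\square$

We also need an enlargement of $P$ with a prescribed interior point.

**Lemma 2.3.** *If $y_0\notin-P$, there is a closed convex pointed cone $Q\supset P$ with $y_0\in\operatorname{int}Q$.*

*Proof.* By separation and scaling, there is $g\in P^+$ with $g(y_0)>\|y_0\|$. Put $Q:=\{y\mid d(y,P)\le g(y)\}$. Since $d(\cdot,P)$ is continuous and sublinear, $Q$ is a closed convex cone, $P\subset Q$, and $y_0\in\operatorname{int}Q$. If $\pm y\in Q$, then $g(y)=0$, so $\pm y\in P$ and $y=0$. $\square$

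## 3. Stabilization of the Lower Limits

We begin with Brown's finite dimensional result [3], for which we give a short proof by slicing.

**Lemma 3.1.** *Let $U\subset X$ be open, let $T$ be an affine subspace of $Y$ of finite dimension $k$, and let $F:U\rightrightarrows T$ have closed convex values.*

(i) *If $F^{[k]}$ has nonempty values on $U$, then it is lsc on $U$.*

(ii) *$F^{[k+1]}$ is always lsc on $U$.*

*Proof.* Let $H$ be a hyperplane of $T$. We first observe that, if $F^{[j]}(x)$ has points strictly on both sides of $H$ for every $x$ in an open set $V$, then
$$(F\cap H)^{[j]}=F^{[j]}\cap H\quad\text{on }V.\tag{3.1}$$
The assumption passes to smaller $j$, so by iteration it suffices to treat $j=1$. The inclusion $\subset$ is clear. Let $y\in F'(x)\cap H$ and $\varepsilon>0$. By convexity, $F'(x)\cap B(y,\varepsilon)$ has points strictly on both sides of $H$. The same is then true of $F(u)\cap B(y,\varepsilon)$ for $u$ near $x$, and this convex set therefore meets $H$. This proves (3.1).

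(i) We use induction on $k$, the case $k=0$ being trivial. Let $y\in F^{[k]}(x)$ and $\varepsilon>0$. On some open neighborhood $W\subset U$ of $x$, all values of $F^{[k-1]}$ meet $D(y,\varepsilon)$. It suffices to show that the values of $F^{[k]}$ on $W$ do so as well.

Suppose that $F^{[k]}(v)\cap D(y,\varepsilon)=\emptyset$ for some $v\in W$. Choose a hyperplane $H$ of $T$ that strictly separates $F^{[k]}(v)$ from the compact set $D(y,\varepsilon)\cap T$. As $F^{[k]}(v)\neq\emptyset$, the values of $F^{[k-1]}$ have points strictly on both sides of $H$ throughout an open neighborhood $V\subset W$ of $v$. By (3.1) and convexity, $(F\cap H)^{[k-1]}$ has nonempty values on $V$. By the induction hypothesis, it is lsc on $V$, so it is contained in $F^{[k]}$ there. This contradicts $F^{[k]}(v)\cap H=\emptyset$.

(ii) If $F^{[k+1]}(x)\neq\emptyset$, then $F^{[k]}$ has nonempty values near $x$. By (i), it is lsc near $x$, and so $F^{[k+2]}(x)=F^{[k+1]}(x)$. $\square$

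**Theorem 3.1.** *Suppose that $k:=\kappa(P)<\infty$.*

(i) *If $F:X\rightrightarrows Y$ has closed convex values and $F(x)+P\subset F(x)$ for all $x$, then $\operatorname{rk}F\le k+1$.*

(ii) *If $K\in\mathcal K(X,P)$, then $\operatorname{rk}K\le\nu(P)$.*

*Proof.* (i) Write $Y=L\oplus E$ with $\dim E=k$, and let $\operatorname{ri}P$ be the interior of $P$ relative to $L$. For every translate $T$ of $E$, we claim that
$$\big(F^{[j]}(x)+\operatorname{ri}P\big)\cap T\subset(F\cap T)^{[j]}(x),\quad\forall x\in X,\ j=0,1,2,\dots\tag{3.2}$$
This is clear for $j=0$. Assume it for $j$, and let $w=y+p\in T$ with $y\in F^{[j+1]}(x)$ and $p\in\operatorname{ri}P$. Given $x_n\to x$, choose, for large $n$, points $y+l_n+e_n\in F^{[j]}(x_n)$ with $l_n\in L$, $e_n\in E$ and $l_n,e_n\to0$. Eventually $p-l_n\in\operatorname{ri}P$, and then
$$w+e_n=(y+l_n+e_n)+(p-l_n)\in\big(F^{[j]}(x_n)+\operatorname{ri}P\big)\cap T\subset(F\cap T)^{[j]}(x_n).$$
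Hence $w\in(F\cap T)^{[j+1]}(x)$, which proves the claim.

Now take $y\in F^{[k+1]}(x)$, $p\in\operatorname{ri}P$ and $T=y+p+E$. By (3.2) and Lemma 3.1 (ii),
$$y+p\in(F\cap T)^{[k+1]}(x)\subset F^{[\infty]}(x).$$
Letting $p\to0$, we obtain $y\in F^{[\infty]}(x)$.

(ii) In view of (i), we may assume that $\dim L\le1$. Pointedness then gives $K(x)\cap L=P$. Let $y\in K^{[k]}(x)$. If $y\in L$, then $y\in P\subset K^{[\infty]}(x)$.

If $y\notin L$, choose $f\in L^\perp$ with $f(y)=1$, and put $A:=\{f=1\}$. For a cone-valued map, approximating points $y_n$ can be replaced by $y_n/f(y_n)$. Therefore $(K\cap A)^{[j]}=K^{[j]}\cap A$ for all finite $j$. The map $(K\cap A)-y$ takes its values in $\ker f$, and $P$ has index $k-1$ in this space. By (i), $(K\cap A)^{[k]}$ is lsc, and hence $y\in K^{[\infty]}(x)$. $\square$

For cones of infinite index, only transfinite bounds will be available.

**Definition 3.1.** The space $Y$ has the *chain property* if every decreasing family $(C_\xi)_{\xi<\omega_1}$ of nonempty closed convex subsets of $Y$ has nonempty intersection.

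This is Corson's property (C), which originates in [7], restricted to chains of length $\omega_1$. It holds in separable spaces and in reflexive spaces, since these are weakly Lindelöf. It fails in $\ell_1(\omega_1)$, as shown by the closed convex hulls of the tails of the unit vector basis.

**Proposition 3.1.** *Let $F:X\rightrightarrows Y$ have closed convex values.*

(i) *If $X$ and $Y$ are separable, then $\operatorname{rk}F<\omega_1$.*

(ii) *If $Y$ has the chain property, then $\operatorname{rk}F\le\omega_1$.*

*Proof.* (i) For $V$ in a countable base of $Y$, put $O_V^\alpha:=\operatorname{int}\{x\mid F^{[\alpha]}(x)\cap V\ne\emptyset\}$. Then $y\in F^{[\alpha+1]}(x)$ if and only if $x\in O^\alpha_V$ for all basic $V\ni y$. As $X$ has a countable base, each decreasing family $(O^\alpha_V)_{\alpha<\omega_1}$ is eventually constant. So there is a countable $\alpha$ with $O_V^\alpha=O_V^{\alpha+1}$ for all $V$, whence $F^{[\alpha+1]}=F^{[\alpha+2]}$.

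(ii) Let $y\in F^{[\omega_1]}(x)$ and $\varepsilon>0$. For every $\alpha<\omega_1$, there is $n$ such that $F^{[\alpha]}(u)\cap D(y,\varepsilon)\neq\emptyset$ for all $u\in B(x,1/n)$. One $n$ serves for uncountably many $\alpha$, hence for all $\alpha<\omega_1$. By the chain property, $F^{[\omega_1]}(u)$ meets $D(y,\varepsilon)$ for all $u\in B(x,1/n)$. $\square$

## 4. Ordering Maps of Prescribed Rank

In this section, $Q\supset P$ is a closed convex cone, and $Q_g:=\{y\in Q\mid g(y)\ge0\}$ for $g\in Y^*$. We call $K:X\rightrightarrows Y$ *simple* if there are pairwise disjoint open balls $B_i\subset X$ and functionals $g_i\in P^+$ such that $K=Q_{g_i}$ on $B_i$ and $K=Q$ elsewhere. We call it *localized* if, moreover, all $B_i$ lie in $B(0,1/2)$.

For a simple map, every $x$ has a neighborhood on which $K(u)\subset K(x)$. So $K$ is upper semicontinuous and has closed graph. If $Q$ is pointed, then $K\in\mathcal K(X,P)$.

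Call a nonempty set *small* if it is finite, or if $\dim X=\infty$ and its cardinality is at most $\operatorname{dens}X$. Every ball of $X$ contains pairwise disjoint open balls of a common radius indexed by any given small set. Indeed, a maximal $1/2$-separated subset of $D_X$ has dense span, so its cardinality is at least $\operatorname{dens}X$ when $\dim X=\infty$.

**Definition 4.1.** Let $K_{n,i}$, for $n\ge1$ and $i\in I_n$, be localized simple maps, where each $I_n$ is small. Fix $e\in S_X$, and choose pairwise disjoint balls $B_{n,i}=B(x_{n,i},r_n)$ inside $B(4^{-n}e,4^{-n}/2)$. The map *glued* from the $K_{n,i}$ is
$$K(x):=K_{n,i}\big((x-x_{n,i})/r_n\big)\ \text{ for }x\in B_{n,i},\qquad K(x):=Q\ \text{ elsewhere}.$$

The glued map is again localized and simple. Every nonzero point outside the balls $B_{n,i}$ has a neighborhood on which $K=Q$. Consequently, $K^{[\beta]}$ is the rescaled copy of $K_{n,i}^{[\beta]}$ on $B_{n,i}$, and it equals $Q$ at all other nonzero points. At the origin,
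$$K^{[\beta+1]}(0)=\{y\in Q\mid\rho_\beta(y)=0\},\qquad\rho_\beta(y):=\limsup_{n\to\infty}\ \sup_{i\in I_n,\ x\in X}d\big(y,K_{n,i}^{[\beta]}(x)\big).\tag{4.1}$$
To see this, note that $y\in K^{[\beta+1]}(0)$ means that $y\in K^{[\beta]}(0)$ and $\rho_\beta(y)=0$. Since $\rho_\beta$ is nondecreasing in $\beta$, formula (4.1) follows by induction.

For the rest of the section, fix $y_0\in\operatorname{int}Q\setminus P$.

**Definition 4.2.** Let $h\in P^+$, let $Z\subset Q$ be finite with $h>0$ on $Z$, and let $\delta>0$. The *$(0,h,Z,\delta)$-block* is the map equal to $Q_h$ on $B(0,1/2)$ and to $Q$ elsewhere. For a successor ordinal $\alpha$, an *$(\alpha,h,Z,\delta)$-block* is a localized simple map $K$ such that

(B1) $Z\subset K(x)$ for all $x$;

(B2) $K^{[\alpha]}(0)\subset Q_h$;

(B3) $d(y_0,K^{[\beta]}(x))\le\delta$ for all $x$ and all $\beta<\alpha$;

(B4) $\operatorname{rk}K\le\alpha$.

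The block with $\alpha=0$ satisfies (B1)–(B3). Its lower limit equals $Q_h$ on $D(0,1/2)$ and $Q$ elsewhere, so its rank is at most one. In every block, (B1) implies $Z\subset K^{[\infty]}(x)$ for all $x$.

To each countable ordinal $\gamma$ we attach a sequence $(\gamma_n)$. If $\gamma$ is nonlimit, then $\gamma_n:=\gamma$. Otherwise, $(\gamma_n)$ is an increasing sequence of successor ordinals with supremum $\gamma$.

**Lemma 4.1.** *Let $K$ be glued from $(\gamma_n,g_{n,i},Z_{n,i},1/n)$-blocks, where the $g_{n,i}$ are uniformly bounded. Then*

(i) *$y_0\in K^{[\gamma]}(0)$;*

(ii) *$\liminf_n\inf_{i\in I_n}g_{n,i}(y)\ge0$ for every $y\in K^{[\gamma+1]}(0)$;*

(iii) *$\operatorname{rk}K\le\gamma+1$.*

*Proof.* (i) If $\beta<\gamma$, then $\beta<\gamma_n$ for large $n$. By (B3) and (4.1), $y_0\in K^{[\beta+1]}(0)$. Together with $y_0\in K(0)=Q$, this gives the assertion.

(ii) By (B2), $K_{n,i}^{[\gamma]}(0)\subset Q_{g_{n,i}}$. It remains to use (4.1) and the inequality $g(y)\ge-\|g\|\,d(y,Q_g)$.

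(iii) If $\gamma\ge1$, then $K^{[\gamma]}$ is lsc outside $0$, and Lemma 2.1 (iv) applies. If $\gamma=0$, then $K^{[1]}$ is lsc outside $0$. In this case each block has the same set of values as its lower limit. Hence $\rho_0=\rho_1$ and $K^{[2]}(0)=K^{[1]}(0)$. $\square$

The next proposition is the key step.

**Proposition 4.1.** *Let $\alpha$ be a countable nonlimit ordinal, and let $h,Z,\delta$ be as in Definition 4.2. An $(\alpha,h,Z,\delta)$-block exists in each of the following cases:*

(a) *condition* (N) *holds;*

(b) *$\alpha$ is finite and $\alpha\le\operatorname{codim}\big(L+\operatorname{span}(Z\cup\{y_0\})\big)$.*

*Proof.* We use induction on $\alpha$, simultaneously for all $h,Z,\delta$. Only the case $\alpha=\gamma+1$ needs proof. Decreasing $\delta$, we may assume that $D(y_0,\delta)\subset\operatorname{int}Q$. Choose $\eta>0$ with
$$\eta\|h\|(\|y_0\|+\delta)<\delta/4.$$
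We claim that there is a set $\Phi\subset P^+\cap S_{Y^*}$, of cardinality at most $\operatorname{dens}X$, such that
$$|f(y_0)|<\delta/4,\qquad|f(z)|<\eta h(z),\qquad\forall f\in\Phi,\ \forall z\in Z,\tag{4.2}$$
and
$$\inf_{f\in\Phi}f(y)\le0,\qquad\forall y\in Y.\tag{4.3}$$
In case (a), let $\Phi$ consist of the elements of $\Phi_0$ that satisfy (4.2). These inequalities define a weak-star neighborhood of $0$, so $0$ is in the weak-star closure of $\Phi$, and (4.3) follows. In case (b), take $\Phi=\{f,-f\}$, where $f\in S_{Y^*}$ vanishes on the closed proper subspace $L+\operatorname{span}(Z\cup\{y_0\})$.

For $f\in\Phi$, choose $u_f\in S_Y$ with $f(u_f)>1/2$, and put
$$g_f:=f+\eta h\in P^+,\qquad z_f:=y_0+\delta u_f\in\operatorname{int}Q.$$
By (4.2), $g_f>0$ on $Z$, and
$$g_f(z_f)>-\delta/4+\delta/2-\delta/4=0.\tag{4.4}$$
The induction hypothesis now provides $(\gamma_n,g_f,Z\cup\{z_f\},1/n)$-blocks $K_{n,f}$. In case (b), it applies because $\gamma_n=\alpha-1$ and adding $z_f$ lowers the codimension by at most one.

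Write $\Phi$ as an increasing union of small sets $I_n$, and let $K$ be glued from the maps $K_{n,f}$, $f\in I_n$. Property (B1) is clear, and (B4) is Lemma 4.1 (iii).

For (B2), let $y\in K^{[\alpha]}(0)$. Each $f\in\Phi$ belongs to $I_n$ for all large $n$, so Lemma 4.1 (ii) gives $f(y)+\eta h(y)\ge0$ for all $f\in\Phi$. By (4.3), $h(y)\ge0$.

For (B3), let $\beta\le\gamma$. On $B_{n,f}$, the values of $K^{[\beta]}$ contain $z_f$, and $\|z_f-y_0\|=\delta$. At $0$, Lemma 4.1 (i) gives $y_0\in K^{[\beta]}(0)$. At all other points, the value is $Q$. $\square$

**Remark 4.1.** The idea of hiding $h$ in the functionals $f+\eta h$, so that it appears only after one more limit, is modelled on Mazurkiewicz's example for weak-star derived sets [8]. See [9] for the transfinite versions of that example. The points $z_f$ keep the values close to $y_0$ at all stages.

**Theorem 4.1.** *A simple map of rank exactly $\alpha$ exists in each of the following cases:*

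(i) *$\alpha$ is finite and $\alpha\le1+\operatorname{codim}(L+\mathbb Ry_0)$;*

(ii) *$\alpha<\omega_1$ and* (N) *holds;*

(iii) *$\alpha=\omega_1$,* (N) *holds and $X$ is nonseparable.*

*If $\alpha\ge2$, all values of the map can be taken with nonempty interior.*

*Proof.* For $\alpha=0$, take $K\equiv Q$. Let $\alpha=\gamma+1$. Since $y_0\notin P$, there is $h\in P^+$ with $h(y_0)<0$. By Proposition 4.1, there is a $(\gamma_n,h,\emptyset,1/n)$-block for each $n$. Let $K$ be glued from this sequence. Lemma 4.1 gives
$$y_0\in K^{[\gamma]}(0)\setminus K^{[\gamma+1]}(0)\quad\text{and}\quad\operatorname{rk}K\le\gamma+1.$$
Hence $\operatorname{rk}K=\alpha$. If $\gamma\ge1$, every value other than $Q$ is one of the cones $Q_{g_f}$ arising in the proof of Proposition 4.1. By (4.4), such a cone contains $z_f$ in its interior.

If $\alpha$ is a limit ordinal, choose pairwise disjoint open balls of radius one in $X$, indexed by the ordinals $\beta$ with $1\le\beta<\alpha$. Countably many such balls always exist, and uncountably many exist when $X$ is nonseparable. On the ball with index $\beta$, place a translate of the localized map of rank $\beta+1$ just constructed, and use the value $Q$ elsewhere. By Lemma 2.1 (i), the rank of the resulting map is $\sup_{\beta<\alpha}(\beta+1)=\alpha$. $\square$

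## 5. The Possible Ranks

Put $\mathcal R(X,P):=\{\operatorname{rk}K\mid K\in\mathcal K(X,P)\}$. We can now state the main result.

**Theorem 5.1.** *Let $X,Y$ be nonzero normed spaces, and let $P\subset Y$ be a closed convex pointed cone.*

(i) *If $\kappa(P)<\infty$, then $\mathcal R(X,P)=\{0,1,\dots,\nu(P)\}$.*

(ii) *If $\kappa(P)=\infty$, and either $Y$ is reflexive or $\operatorname{dens}Y\le\operatorname{dens}X$, then $\mathcal R(X,P)$ contains every countable ordinal. Under these assumptions,*

- *$\mathcal R(X,P)=[0,\omega_1)$ if $X$ and $Y$ are separable;*
- *$\mathcal R(X,P)=[0,\omega_1]$ if $X$ is nonseparable and $Y$ has the chain property.*

*Each of the listed ranks is attained by an upper semicontinuous map with closed graph. For ranks at least two, its values can be taken with nonempty interior.*

*Proof.* The upper bounds are Theorem 3.1 and Proposition 3.1. If $\nu(P)=0$, the constant map $P$ completes the proof, so we exclude this case.

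Suppose that $\dim L\ge2$. The set $L\setminus\{0\}$ is connected, so it is not the union of its disjoint nonempty closed subsets $P\setminus\{0\}$ and $-P\setminus\{0\}$. Choose $y_0\in L\setminus(P\cup-P)$. If $\dim L\le1$, then $L\ne Y$, and we choose $y_0\notin L$. In both cases, Lemma 2.3 gives a closed convex pointed cone $Q\supset P$ with $y_0\in\operatorname{int}Q\setminus P$.

When $\kappa(P)<\infty$, this choice yields $1+\operatorname{codim}(L+\mathbb Ry_0)=\nu(P)$, and Theorem 4.1 (i) applies. When $\kappa(P)=\infty$, we use Lemma 2.2 and Theorem 4.1 (ii), (iii). $\square$

**Remark 5.1.** Suppose that $P\ne\{0\}$ and $\dim Y\ge2$. Then $Q$ may be any closed convex pointed cone with $P\setminus\{0\}\subset\operatorname{int}Q$. Indeed, if $\dim L\ge2$, take $y_0\in L\setminus P$ close to a nonzero boundary point of $P$ relative to $L$. If $\dim L=1$, take any $y_0\in\operatorname{int}Q\setminus L$.

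In particular, for a well-based $P$, one can use the fourth type enlargement $P^{(4)\varepsilon}$ of [2], for any $\varepsilon>0$. So all the listed ranks already occur for maps with $P\subset K(x)\subset P^{(4)\varepsilon}$, whose values have uniformly bounded bases in one hyperplane.

The first consequence is a converse of [2, Proposition 4.4].

**Corollary 5.1.** *Let $\dim Y\ge3$, and suppose that $Y$ is reflexive or $\operatorname{dens}Y\le\operatorname{dens}X$. The lower limit of every $K\in\mathcal K(X,P)$ is lsc if and only if $\operatorname{int}P\ne\emptyset$.*

*Proof.* By Theorem 5.1, the first property means that $\kappa(P)<\infty$ and $\nu(P)\le1$. This happens when $\kappa(P)=0$, or when $\kappa(P)=1$ and $\dim L\le1$. The second case forces $\dim Y\le2$. $\square$

The theorem also tells how many lower limits are needed to decide whether a positive direction extends continuously.

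**Corollary 5.2.** *Let $Y$ be a Banach space.*

(i) *If $\kappa(P)<\infty$ and $K\in\mathcal K(X,P)$, then $K$ has a continuous selection $s$ with $s(\bar x)=\bar y$ if and only if $\bar y\in K^{[\nu(P)]}(\bar x)$. No smaller number of iterations works for all $K$.*

(ii) *Under the assumptions of Theorem 5.1* (ii), *no fixed countable number of iterations gives such a criterion for all $K\in\mathcal K(X,P)$.*

*Proof.* Every continuous selection of $K$ is a selection of $K^{[\infty]}$. By Michael's theorem [10], an lsc map from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection through each point of its graph. So $K^{[\infty]}(\bar x)$ is exactly the set of values at $\bar x$ of continuous selections of $K$. Now apply Theorem 5.1. $\square$

The assumption relating $X$ and $Y$ in Theorem 5.1 (ii) cannot be dropped.

**Example 5.1.** Let $X=\mathbb R$, and let $\Lambda$ be a set of cardinality greater than the continuum $\mathfrak c$. Let $Y$ be the space of bounded functions on $\Lambda$ whose support has cardinality at most $\mathfrak c$, with the supremum norm. Its positive cone $P$ generates $Y$ and has empty interior, so $\kappa(P)=\infty$.

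Let $K\in\mathcal K(\mathbb R,P)$ and $y\in K'(x)$. Choose $y_u\in K(u)$, $u\in\mathbb R$, with $y_u\to y$ as $u\to x$ and $y_x=y$. The indicator function $e$ of the union of the supports of all $y_u-y$ belongs to $Y$. For each $\varepsilon>0$, we have $y+\varepsilon e\in y_u+P\subset K(u)$ for all $u$ near $x$. Hence $y+\varepsilon e\in K^{[\infty]}(x)$, and so $y\in K^{[\infty]}(x)$. Thus every $K\in\mathcal K(\mathbb R,P)$ has rank at most one.

Finally, we show that the chain property is exactly what makes $\omega_1$ a universal bound.

**Theorem 5.2.** *A Banach space $Y$ has the chain property if and only if $\operatorname{rk}K\le\omega_1$ for every normed space $X$ and every ordering map $K:X\rightrightarrows Y$.*

*Proof.* One implication is Proposition 3.1 (ii). For the other, let $(C_\xi)_{\xi<\omega_1}$ be a decreasing family of nonempty closed convex sets with empty intersection. The nondecreasing function $\xi\mapsto d(0,C_\xi)$ is bounded on $\omega_1$. After intersecting with a ball and scaling, we may assume that $C_\xi\subset D_Y$.

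The space $Y$ is infinite dimensional. By the Josefson-Nissenzweig theorem [11, Chapter XII], there is a weak-star null sequence $(f_j)\subset S_{Y^*}$. Take $X=\ell_2(\omega_1\times Y^*)$. We use the gluing of Definition 4.1 with $P=\{0\}$ and $Q=Y$, and we write $H_g:=\{g\ge0\}$. For $m\ge1$, put
$$\Gamma_m:=\{g\in Y^*\mid\|g-f_j\|\le1/(2m)\text{ for some }j\ge m\}.$$
These sets decrease, and $1/2\le\|g\|\le3/2$ on them. Consequently, for every $w\in Y$,
$$\varepsilon_m(w):=\sup_{g\in\Gamma_m}d(w,H_g)\le2\sup_{j\ge m}|f_j(w)|+\|w\|/m\to0.$$

*Step 1.* We claim that, for every countable nonlimit $\alpha$, every $h\in Y^*$ with $\|h\|\le2$ and every $m\ge1$, there is a localized simple map $M=M(\alpha,h,m)$ such that

(S1) $M^{[\alpha]}(0)\subset H_h$;

(S2) for all $x$ and $\beta$, the set $M^{[\beta]}(x)$ contains $H_g$ for some $g\in\Gamma_m\cup\{h\}$, where one can take $g\in\Gamma_m$ if $\beta<\alpha$.

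For $\alpha=0$, let $M=H_h$ on $B(0,1/2)$ and $M=Y$ elsewhere. For $\alpha=\gamma+1$, put $g_n:=f_{m+n}+h/(4m)\in\Gamma_m$, and let $M$ be glued from the maps $M(\gamma_n,g_n,m+n)$. Outside $0$, property (S2) holds with $g\in\Gamma_m$.

At $0$, we use (4.1). If $\beta<\gamma$, then $\rho_\beta(w)\le\lim_n\varepsilon_{m+n}(w)=0$ for all $w$, so $M^{[\gamma]}(0)=Y$. If $w\in H_h$, then $d(w,H_{g_n})\le2|f_{m+n}(w)|\to0$, so $\rho_\beta(w)=0$ for every $\beta$. This proves (S2). If $y\in M^{[\alpha]}(0)$, then $d(y,H_{g_n})\to0$, so $h(y)=4m\lim_ng_n(y)\ge0$. This proves (S1).

*Step 2.* Fix $y_0\in S_Y$ and $\delta\in(0,1/2]$. We construct a localized simple map $K_\delta$ such that
$$K_\delta^{[\omega_1]}(0)=\{0\},\qquad d\big(y_0,K_\delta^{[\beta]}(x)\big)\le\delta,\quad\forall x\in X,\ \forall\beta<\omega_1.\tag{5.1}$$
Put $W_\xi:=y_0+\delta C_\xi$ and $E_\xi:=\operatorname{cone}W_\xi$. The convex cone $E_\xi$ is closed, since $W_\xi$ is closed, bounded and does not contain $0$. Moreover, $\bigcap_\xi E_\xi=\{0\}$. Indeed, for a nonzero $y$ in this intersection, the nonempty compact decreasing sets $\{t>0\mid ty\in W_\xi\}$ would have a common point, which would give a common point of the $C_\xi$.

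Choose $N$ with $\varepsilon_N(y_0)\le\delta$, and let
$$I:=\{(\xi,h)\mid\xi<\omega_1,\ h\in E_\xi^+\cap S_{Y^*}\}.$$
Let $K_\delta$ be glued from the maps $M(\xi+1,h,N+n)$, $(\xi,h)\in I$, $n\ge1$. By (S1), (4.1) and the bipolar theorem, $K_\delta^{[\xi+2]}(0)\subset E_\xi$. This gives the first part of (5.1).

For the second part, note that $d(y_0,H_h)\le\delta$ whenever $(\xi,h)\in I$, because $W_\xi\subset H_h$. Together with (S2), this gives the estimate for $x\ne0$.

Now let $\beta<\omega_1$ and $w\in W_\beta$. For $(\xi,h)\in I$, either $\beta<\xi+1$, or $w\in W_\xi\subset H_h$. In both cases, (S2) shows that all values of $M(\xi+1,h,N+n)^{[\beta]}$ are within $\varepsilon_{N+n}(w)$ of $w$. By (4.1), $w\in K_\delta^{[\beta+1]}(0)$. As $\|w-y_0\|\le\delta$, the estimate holds at $x=0$ too.

*Step 3.* Let $K$ be glued from the sequence $(K_{1/(n+1)})_{n\ge1}$. By (5.1) and (4.1),
$$y_0\in K^{[\omega_1]}(0)\setminus K^{[\omega_1+1]}(0).$$
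Take a closed convex pointed cone $C$ with $y_0\in\operatorname{int}C$. Transfinite induction gives
$$K^{[\beta]}\cap\operatorname{int}C\subset(K\cap C)^{[\beta]}\subset K^{[\beta]}$$
for all $\beta$. Therefore, $K\cap C$ is an ordering map of rank greater than $\omega_1$. $\square$

**Remark 5.2.** Theorem 5.1 determines $\mathcal R(X,P)$ for every cone $P$ when $Y$ is separable, and also when $Y$ is reflexive and $X$ is nonseparable. For cones of infinite index, we have not determined the whole set $\mathcal R(X,P)$ outside the two cases listed in Theorem 5.1 (ii). In particular, Theorem 5.2 does not say how far beyond $\omega_1$ the rank can go.
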